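# Thin Directions: The Limits of Residual Depth-Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shirodkar (2026) shows that identity skips preserve the smallest singular value of a residual stream when the branches do not cancel the skip, and leaves open what Lipschitz bounds on the branches can guarantee. We settle this for Gaussian input. Give a network with branch Lipschitz constants $\varepsilon_\ell<1$ the budget $T=\sum_\ell\log\frac1{1-\varepsilon_\ell}$. A linear network keeps the standard deviation of every output direction at least $e^{-T}$. For nonlinear networks, a floor independent of the width $d$ exists exactly when $T<\pi/2$, and we compute it. Just past this threshold the worst case is $d^{-1/2}$, up to a factor $\sqrt{\log d}$. At every budget the worst case remains polynomial in $d$, but its exponent grows as $\exp\exp\Theta(T)$. We prove both the lower bound and a matching construction. The polynomial floor depends on the residual structure: maps with distortion arbitrarily close to one obey no such floor.

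# Part I. Foundations and the floor

## 1. Introduction

A residual network edits its input in small steps. Each block keeps the current vector and adds a correction. When every correction is a contraction, the network is invertible and cannot bring two inputs much closer together. It is natural to expect that such a network also keeps a cloud of inputs spread out in every direction.

The least spread matters because it is an eigenvalue of a Fisher matrix. If $\Phi(X)$ is the stream, then $A=\mathbb E[\Phi(X)\Phi(X)^\top]$ is the Fisher matrix of a linear readout with unit Gaussian noise. It is also the K-FAC activation factor of the next layer. A direction in which the stream is thin gives a nearly dead direction in parameter space.

The depth-invariance corollary of Shirodkar (2026, §9.2) says that identity skips prevent this. It holds along a coordinate-aligned approach to a singularity, and elsewhere under a non-cancellation hypothesis that must be checked at each block. Two remarks in that section ask for a guarantee from structural assumptions, naming Lipschitz contraction and angular bounds. We determine what contraction can deliver, and the threshold turns out to be an angle.

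**The three regimes.** Let $\sigma_d(T)$ be the infimum of the standard deviation of a unit output direction, over networks of width $d$ and budget $T$ with standard Gaussian input.

| Budget | Worst case | Result |
|---|---|---|
| $T<\pi/2$ | $\inf_d\sigma_d(T)=\min_{\lvert\omega\rvert\le T}\operatorname{Re}e^\omega>0$ | Theorem 3 |
| $\pi/2<T\le\pi/2+\frac1{100}$ | $c\,d^{-1/2}\le\sigma_d(T)\le C_T\,d^{-1/2}\sqrt{\log d}$ | Theorems 3, 6 |
| $T$ large, $d\ge d_0(T)$ | $d^{-\exp\exp(8T)}\le\sigma_d(T)\le d^{-\exp\exp(cT)}$ | Theorems 7, 10 |

In terms of depth, $L$ blocks with $\frac13$-Lipschitz branches can thin a direction to $d^{-\exp\exp(cL)}$, and cannot go below $d^{-\exp\exp(CL)}$.

**The mechanism.** A wide Gaussian has no thin linear direction, but concentration of measure gives it many thin curved ones. A residual network can exchange a curved thin direction with a linear one. The exchange is a quarter turn, which explains the threshold $\pi/2$. A larger budget allows many exchanges, at different scales, to run at once.

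**Reading guide.** Part II treats the threshold and Part III treats large budgets. The lower bounds in Sections 4.1, 5 and 6 are independent of one another. The residual constructions share Lemma 5. Part IV examines the hypotheses.

**Notation and conventions.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ and operator norms. Constants $c,C>0$ are absolute unless subscripted. A map is $K$-bi-Lipschitz if it changes each distance by a factor in $[1/K,K]$.

## 2. Background: two ways to rule out collapse

**Skips and rank.** Dong et al. (2021) prove that attention without skips loses rank quickly. Cirrincione (2026) studies how skips obstruct the loss of exact rank, and Everett (2026) studies the rank of the Jacobian at initialisation. Shirodkar and Narayanan (2026) measure the smallest singular value of the stream in pretrained transformers, and find both preservation and failure. None of these works gives a worst-case bound from Lipschitz constants.

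**Bi-Lipschitz networks.** Contractive branches define the invertible residual networks of Behrmann et al. (2019). They are used to prevent feature collapse, in the sense of pairwise distances (Liu et al., 2020; Smith et al., 2021). Verine et al. (2022) limit the distributions that a bi-Lipschitz image of a Gaussian can approximate. Their estimates concern balls, or pass through the Jacobian determinant and lose a factor exponential in $d$. We study concentration near a hyperplane, where the loss for residual networks proves to be polynomial.

**Relationship to nonlinear functional analysis.** The closest geometric precedent is due to Lindenstrauss, Matoušková and Preiss (2000). They construct a bi-Lipschitz map of $\ell_2$ that sends a set which is not Haar null into a hyperplane. Matoušková (2002) constructs near-isometries of high-dimensional balls that are far from every isometry. Our question differs in fixing the isotropic Gaussian, charging for the factorisation into blocks, and asking for the rate in $d$.

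**Borrowed tools.** Encoding stretch and angle by a complex number is the scaled relative graph calculus of Ryu, Hannah and Yin (2022). The usefulness of spare coordinates initialised at zero is known from Dupont et al. (2019); here they must be manufactured from noise. Section 6 is a quantitative form of the method of continuity. Section 7 winds long displacements around small circles, as in Nash (1954) and Assouad (1983), and uses the trigonometric identity from Montgomery and Vaughan's (1974) proof of Hilbert's inequality. The logarithmic conditioning it exploits is familiar from Cauchy–Toeplitz matrices (Tyrtyshnikov, 1992). Section 8 uses the slow spiral of John (1961).

## 3. Setup and notation

**The network.** A residual network of width $d$ is a composition
$$\Phi=(\mathrm{id}+F_L)\circ\dots\circ(\mathrm{id}+F_1),\qquad F_\ell:\mathbb R^d\to\mathbb R^d,\quad \operatorname{Lip}F_\ell\le\varepsilon_\ell<1 .$$
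Its *budget* is $T=\sum_\ell\log\frac1{1-\varepsilon_\ell}$. The $\varepsilon_\ell$ are upper bounds, so appending a zero branch raises the budget to any desired value. The input is $X\sim\mathcal N(0,I_d)$, as in the corollary cited above.

**Definition 1 (The floor).** Put
$$\sigma(\Phi)=\lambda_{\min}\big(\operatorname{Cov}\Phi(X)\big)^{1/2},$$
and let $\sigma_d(T)$ be its infimum over networks of width $d$, budget $T$ and any depth.

Adding a constant to the last branch centres the output at no cost. The same infimum therefore results from $\lambda_{\min}(A)^{1/2}$, the large-sample limit of the normalised smallest singular value of the activation matrix.

**Lemma 2 (Cutting).** A network of budget $T$ is $e^T$-bi-Lipschitz, and satisfies $\operatorname{Lip}(\Phi-\mathrm{id})\le e^T-1$ and $\sum_\ell\arcsin\varepsilon_\ell\le T$. For each $t\in[0,T]$ it factors as a network of budget $t$ followed by one of budget $T-t$.

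*Proof.* A block changes distances by a factor in $[1-\varepsilon,1+\varepsilon]$, and telescoping gives $\operatorname{Lip}(\Phi-\mathrm{id})\le\prod(1+\varepsilon_\ell)-1$. Comparing derivatives gives $\arcsin\varepsilon\le-\log(1-\varepsilon)$. To cut inside a block, write
$$\mathrm{id}+F=(\mathrm{id}+F')\circ(\mathrm{id}+\theta F),\qquad F'=(1-\theta)F\circ(\mathrm{id}+\theta F)^{-1}.$$
Then $\operatorname{Lip}F'\le\varepsilon':=(1-\theta)\varepsilon/(1-\theta\varepsilon)$, and $(1-\varepsilon')(1-\theta\varepsilon)=1-\varepsilon$. ∎

We use Hoeffding's inequality and Gaussian integration by parts freely. We also use Kirszbraun's (1934) theorem: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

# Part II. The threshold

This part finds the best guarantee that does not mention the width, and then the rate of collapse just after that guarantee ends.

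**Reach.** The lower bounds hold at every width and depth. The matching examples take the width to be large.

## 4. The width-free floor

A block can stretch a tangent vector and turn it by at most $\arcsin\varepsilon_\ell$. In a linear network, turning has no effect on the smallest singular value. In a wide nonlinear network it does.

**Theorem 3 (Exact width-free floor).** For $\varepsilon=(\varepsilon_1,\dots,\varepsilon_L)\in(0,1)^L$ put
$$\mu(\varepsilon)=\max\Big\{0,\ \min_{z_\ell\in\mathbb C,\ |z_\ell|\le\varepsilon_\ell}\operatorname{Re}\prod_{\ell=1}^L(1+z_\ell)\Big\}.$$

(a) The infimum of $\sigma(\Phi)$ over all widths and all networks with these Lipschitz bounds is $\mu(\varepsilon)$. It is positive exactly when $\sum_\ell\arcsin\varepsilon_\ell<\pi/2$.

(b) If $\sum_\ell\arcsin\varepsilon_\ell>\pi/2$, then for all large $d$ some such network has $\sigma(\Phi)\le C_\varepsilon\sqrt{\log d/d}$. In particular $\sigma_d(T)\le C_T\sqrt{\log d/d}$ for $T>\pi/2$ and $d\ge2$.

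(c) For $0<T\le\pi/2$,
$$\inf_d\sigma_d(T)=\min_{|\omega|\le T}\operatorname{Re}e^{\omega}=\begin{cases}e^{-T},&T\le1,\\ e^{-\theta\cot\theta}\cos\theta,&T=\theta/\sin\theta,\ \ 0<\theta\le\pi/2.\end{cases}$$

*Sketch.* The covariance between an output direction and the same input direction is an average of diagonal Jacobian entries, each at least the displayed minimum. For sharpness we simulate complex multiplication on a plane whose imaginary axis carries almost no noise.

**Three readings of the floor.** *As a guarantee.* Up to $T=1$, nonlinear networks are no worse than linear ones. *As an angle.* The guarantee lasts until the blocks can turn a vector through a right angle. *As an obstruction.* Beyond that point the Lipschitz constants alone imply no positive bound, however small each of them is.

### 4.1 Proof of the lower bound

Fix a unit vector $v$. Bi-Lipschitz maps preserve null sets, so the chain rule holds at almost every input $x$. Let $v_0=v$, and let $v_\ell$ be the derivative along $v$ of the first $\ell$ blocks at $x$. Then $|v_\ell-v_{\ell-1}|\le\varepsilon_\ell|v_{\ell-1}|$. Write $r_\ell=|v_\ell|/|v_{\ell-1}|$, and let $\alpha_\ell$ be the angle between these two vectors. The law of cosines gives
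$$|r_\ell e^{i\alpha_\ell}-1|\le\varepsilon_\ell .$$

The angle $\alpha$ between $v$ and $v_L$ is at most $\sum\alpha_\ell$. Decrease the $\alpha_\ell$ towards zero until their sum is $\alpha$, which preserves the displayed inequalities. Now $\langle v,v_L\rangle=\operatorname{Re}\prod r_\ell e^{i\alpha_\ell}$. If $\mu(\varepsilon)>0$, integration by parts yields
$$\operatorname{Cov}\big(\langle v,\Phi(X)\rangle,\langle v,X\rangle\big)=\mathbb E\langle v,D\Phi(X)v\rangle\ge\mu(\varepsilon).$$
Cauchy–Schwarz gives $\sigma(\Phi)\ge\mu(\varepsilon)$. The criterion for positivity holds because $\arg(1+z_\ell)$ ranges over $[-\arcsin\varepsilon_\ell,\arcsin\varepsilon_\ell]$.

### 4.2 Registers

A *register* is a nonlinear function of $m$ Gaussian coordinates that starts near zero and can be adjusted exactly. Its noise is of order $\rho$, while it can hold values of order $\rho\sqrt m$.

**Lemma 4 (Register).** Let $0<\eta\le1/8$, $\rho>0$ and $m\ge1$. There are maps $g,w:\mathbb R^m\to\mathbb R$ and $\nu:\mathbb R^m\to\mathbb R^m$ with the following properties.

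(i) $\operatorname{Lip}g\le1$, $\ \operatorname{Lip}w\le\frac1{\eta\rho\sqrt m}$, $\ |\nu|\le\frac1{1-4\eta}$ and $\operatorname{Lip}\nu\le\frac6{\eta\rho\sqrt m}$.

(ii) If $w(x)\ge1-4\eta$ and $|a|\le\eta\rho\sqrt m/2$, then $g(x+a\nu(x))=g(x)+a$.

(iii) For $Z\sim\mathcal N(0,I_m)$ and $B>0$,
$$\mathbb E\,g(Z)^2\le\rho^2,\qquad \mathbb P(|g(Z)|>B\rho)\le2e^{-B^2/2},\qquad \mathbb P(w(Z)<1-3\eta)\le e^{-2\eta^2m}.$$

*Proof.* Let $h$ be the triangle wave with $h(y)=y$ on $[-\rho,\rho]$ and $h(y+2\rho)=-h(y)$. Let $k(y)$ be the distance from $y$ to the nearest kink of $h$. The function $\psi(y)=h'(y)\min\{1,k(y)/(\eta\rho)\}$, set to zero at the kinks, is $1/(\eta\rho)$-Lipschitz. Define
$$g(x)=\frac1{\sqrt m}\sum_ih(x_i),\qquad w(x)=\frac1m\sum_i|\psi(x_i)|,\qquad \nu(x)_i=\frac{\psi(x_i)}{\sqrt m\,\max\{w(x),1-4\eta\}} .$$
Part (i) follows from Cauchy–Schwarz and the quotient rule, since the maximum is at least $1/2$.

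In (ii), coordinate $i$ moves by at most $2|a|\,k(x_i)/(\eta\rho\sqrt m)\le k(x_i)$, so it crosses no kink. Hence $h(x_i)$ changes by exactly $a|\psi(x_i)|/(\sqrt m\,w(x))$. Summing proves (ii).

The variables $h(Z_i)$ are independent, centred and bounded by $\rho$, which gives the first two claims in (iii). For $j\ge0$ the Gaussian density decreases on $[2j\rho,(2j+1+\eta)\rho]$. The final subinterval of length $2\eta\rho$ therefore carries at most a fraction $2\eta$ of the mass of this interval. Summing over $j$ and using symmetry gives $\mathbb P(k(Z_i)<\eta\rho)\le2\eta$. Thus $\mathbb Ew(Z)\ge1-2\eta$, and Hoeffding's inequality gives the last claim. ∎

**Lemma 5 (Simulation).** Let $f_1,\dots,f_L$ be Lipschitz self-maps of $\mathbb R^{1+p}$, with coordinates numbered $0,\dots,p$. Put $\Psi=(\mathrm{id}+f_L)\circ\dots\circ(\mathrm{id}+f_1)$. Let $0<\eta\le1/8$, and suppose that $\rho_1,\dots,\rho_p>0$ satisfy
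$$\sum_{\ell}\sup|f_{\ell,i}|\le\eta^2\rho_i\sqrt m/6\qquad(1\le i\le p).\tag{1}$$
For $d\ge1+pm$ there are branches $F_\ell$ on $\mathbb R^d$ and a random vector $Y\in\mathbb R^{1+p}$ such that:

(i) $\operatorname{Lip}F_\ell\le\operatorname{Lip}f_\ell/(1-4\eta)+\eta$;

(ii) $Y_0=X_0$, and for $i\ge1$ we have $\mathbb EY_i^2\le\rho_i^2$ and $\mathbb P(|Y_i|>B\rho_i)\le2e^{-B^2/2}$;

(iii) $\Phi(X)_0=\Psi(Y)_0$ outside an event of probability at most $pe^{-2\eta^2m}$, and always $|\Phi(X)_0|\le|X_0|+\sum_\ell\sup|f_{\ell,0}|$.

*Proof.* Reserve the coordinate $x_0$ and $p$ disjoint groups of $m$ other coordinates. On group $i$ place a register $(g_i,w_i,\nu_i)$ with parameter $\rho_i$. Put
$$\Pi(x)=(x_0,g_1(x),\dots,g_p(x)),\qquad F_\ell(x)=f_{\ell,0}(\Pi x)\,e_0+\sum_{i=1}^pf_{\ell,i}(\Pi x)\,\nu_i(x),$$
and $Y=\Pi(X)$. Part (ii) is Lemma 4(iii).

The map $\Pi$ is $1$-Lipschitz and the summands of $F_\ell$ are orthogonal. Varying the coefficients contributes at most $\operatorname{Lip}f_\ell/(1-4\eta)$ to $\operatorname{Lip}F_\ell$. Each $\nu_i$ depends only on its own group, so varying the $\nu_i$ contributes at most $\max_i\sup|f_{\ell,i}|\operatorname{Lip}\nu_i\le\eta$. This proves (i).

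Suppose that $w_i(X)\ge1-3\eta$ for all $i$. By (1), group $i$ travels at most $\eta^2\rho_i\sqrt m/3$ during the forward pass, so $w_i$ stays above $1-4\eta$. Lemma 4(ii) then gives $\Pi(x+F_\ell(x))=\Pi x+f_\ell(\Pi x)$ at each step. This proves the first claim of (iii), and the second is immediate. ∎

### 4.3 Proof of the upper bounds

Take complex numbers with $|z_\ell|<\varepsilon_\ell$ and put $P=\prod(1+z_\ell)$. Choose $\eta$ so small that $|z_\ell|/(1-4\eta)+\eta<\varepsilon_\ell$ for all $\ell$. Identify $\mathbb R^2$ with $\mathbb C$, and set $B=4\sqrt{\log d}$ and $R=2^{L+1}B$. Let $f_\ell$ be the nearest-point projection onto the disc of radius $R$, followed by multiplication by $z_\ell$. Lemma 5 applies with $p=1$, $m=d-1$ and
$$\rho_1=\frac{6LR}{\eta^2\sqrt m}=O\big(\sqrt{\log d/d}\big).$$

For large $d$, outside an event of probability $O(d^{-8})$, the simulation is exact and $|Y|\le2B$. The orbit of $Y$ then stays in the disc, so
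$$\Phi(X)_0=\operatorname{Re}(P)\,Y_0-\operatorname{Im}(P)\,Y_1.$$
On the exceptional event $|\Phi(X)_0|\le|X_0|+LR$, which contributes $O(d^{-3})$ to the second moment. Therefore
$$\sigma(\Phi)\le|\operatorname{Re}P|+O\big(\sqrt{\log d/d}\big).$$

The attainable values of $P$ form a connected set containing $1$, so the infimum of $|\operatorname{Re}P|$ is $\mu(\varepsilon)$. This proves (a). Under the hypothesis of (b) we can take $\operatorname{Re}P=0$. For $T>T'>\pi/2$ and large $L$, the bounds $\varepsilon_\ell=T'/L$ satisfy that hypothesis within budget $T$. This proves (b).

For (c), the inequality $|\log(1+z)|\le-\log(1-|z|)$ shows that each product equals $e^\omega$ for some $|\omega|\le T$. Conversely, for $|\omega|<T$, the products $(1+\omega/L)^L$ tend to $e^\omega$ and eventually fit the budget. With (a), this gives the first equality.

The minimum is attained at $\omega=-\sqrt{T^2-\theta^2}+i\theta$ for some $\theta\in[0,T]$. The derivative of $\log\operatorname{Re}e^\omega$ in $\theta$ is $\theta/\sqrt{T^2-\theta^2}-\tan\theta$, which has the sign of $\theta/\sin\theta-T$. Since $\theta/\sin\theta$ increases from $1$, the formula follows. ∎

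### 4.4 Worked example: two blocks

Take $\varepsilon_1=\varepsilon_2=\varepsilon$. The image of the disc $|z|\le\varepsilon$ under $\log(1+z)$ is convex, so we may take $z_1=z_2$. Minimising $\operatorname{Re}(1+z)^2$ gives
$$\mu(\varepsilon,\varepsilon)=\begin{cases}(1-\varepsilon)^2,&\varepsilon\le1/2,\\ \tfrac12-\varepsilon^2,&1/2\le\varepsilon\le1/\sqrt2,\\0,&\varepsilon\ge1/\sqrt2.\end{cases}$$
At $\varepsilon=3/4$ every distance keeps at least $1/16$ of its length. Yet the choice $1+z_\ell=(1+i)/2$ gives $P=i/2$, and one output direction has variance $O(\log d/d)$.

## 5. The rate just past the threshold

One register gains a factor of about $\sqrt d$. With a budget slightly above $\pi/2$, no network does better.

**Theorem 6 (The first exponent is $1/2$).** If $T\le\pi/2+1/100$, then $\sigma_d(T)\ge c/\sqrt d$ for every $d$.

*Sketch.* We perturb the input so as to undo part of the turning in the first blocks. The remaining blocks then fall short of a right angle. The perturbation can have length of order $d^{-1/2}$ without greatly changing the input law.

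*Proof.* We may take $T=\pi/2+1/100$. Fix a unit vector $v$, and let $\sigma_v$ be the standard deviation of $\langle v,\Phi(X)\rangle$. Cut the network at budget $\log1.1$. The first part is $\Phi'=\mathrm{id}+R$, with $\operatorname{Lip}R\le h:=0.1$. The rest has budget less than $\pi/2-0.0853$.

*Step 1 (a sufficient pair).* Suppose that random points $V,V'$ and a number $\tau>0$ satisfy
$$\Big\|\frac{\Phi'(V')-\Phi'(V)}\tau-v\Big\|\le0.083 .\tag{2}$$
Suppose also that the densities of $V$ and $V'$ relative to $\mathcal N(0,I_d)$ have $L^2$ norm at most $e^{3/2}$.

As a vector in $L^2$, the difference quotient in (2) has norm at least $0.9$ and makes an angle at most $0.0831$ with $v$. Each later block changes it by at most $\varepsilon_\ell$ times its norm. The block therefore turns it by at most $\arcsin\varepsilon_\ell$ and multiplies its norm by at least $1-\varepsilon_\ell$. By Lemma 2,
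$$\mathbb E\langle v,\Phi(V')-\Phi(V)\rangle\ge0.9\,e^{-T}\sin(0.002)\,\tau .$$
After centring $\langle v,\Phi\rangle$, Cauchy–Schwarz bounds the left side by $2e^{3/2}\sigma_v$. Thus $\sigma_v\ge c\tau$.

*Step 2 (finding the pair).* Let $D=R(X+v)-R(X)$. If $\|D\|\le h/\sqrt2$, take $V=X$, $V'=X+v$ and $\tau=1$.

Otherwise put $\tau=1/\lceil100\sqrt d\rceil$. Write $X=Y+\tau Z$, with $Y\sim\mathcal N(0,(1-\tau^2)I)$ and $Z\sim\mathcal N(0,I)$ independent. Let $W$ be independent of both and uniform on $\{0,\tau,\dots,1-\tau\}$. Set
$$a=R(Y+v)-R(Y),\qquad V=X+Wv,\qquad V'=V+\tau(v-a).$$
The vector $B=(R(V+\tau v)-R(V))/\tau$ has $|B|\le h$, and $\mathbb E[B\mid X]=D$ by telescoping. Hence $\|B-D\|^2\le h^2-\|D\|^2\le h^2/2$. The vector inside the norm in (2) equals
$$(B-D)+(D-a)+\frac{R(V')-R(V+\tau v)}\tau .$$
Its norm is at most $h/\sqrt2+2h\tau\sqrt d+h^2<0.083$.

*Step 3 (densities).* Shifting a standard Gaussian by $b$ gives a relative density with squared $L^2$ norm $e^{|b|^2}$. This covers the first case. In the second, condition on $W$. The density of $(Y+Wv,\ Z+v-a)$ relative to the law of $(Y,Z)$ has squared norm at most $\exp\big(\frac1{1-\tau^2}+1.1^2\big)<e^3$, because $a$ depends only on $Y$. Applying $(y,z)\mapsto y+\tau z$ and averaging over $W$ cannot increase this norm. This bounds the density of $V'$, and the same argument applies to $V$. ∎

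# Part III. Large budgets

With a large budget, tangent vectors can turn many times and the angle argument no longer applies. This part proves that a polynomial floor survives and finds the growth of its exponent.

**Reach.** The lower bound is explicit and holds at every width. The construction fixes the budget first and then lets the width grow.

## 6. The polynomial floor

**Theorem 7 (Polynomial floor).** Let $T>0$, $K=e^T$ and $n_*=2^{14000K^7}$. For every $d$,
$$\sigma_d(T)\ \ge\ \frac1{6K}\,\big(3K^2\sqrt d\big)^{-n_*}.$$

*Sketch.* We reveal the input one scale at a time. We look for a displacement field that reads only boundedly many scales and moves the output, on average, in a prescribed direction. Such fields exist for the identity. They survive a small change of the map at the price of a larger norm, and reading more scales restores the norm.

### 6.1 Proof of Theorem 7

**Scales.** Put $q=1/(3K^2\sqrt d)$. Write $X=\sum_{j\ge1}\xi_j$ with independent $\xi_j\sim\mathcal N(0,q^{2j-2}(1-q^2)I)$. Let $X^{(s)}=\xi_1+\dots+\xi_s$, so that $X-X^{(s)}\sim\mathcal N(0,q^{2s}I)$.

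On the space of square-integrable random vectors in $\mathbb R^d$, let $E_s$ be conditional expectation given $\xi_1,\dots,\xi_s$. Let $\mathcal H_s$ be its range, so that $\mathcal H_0=\mathbb R^d$. A $K$-bi-Lipschitz map $\Psi$ of $\mathbb R^d$ defines an operator $Ju=D\Psi(X)u$ with $\|J\|\le K$. Both lemmas below concern such an operator.

**Lemma 8 (One further scale detects a displacement).** If $u\in\mathcal H_s$, then $\|E_{s+1}Ju\|\ge\|u\|/(4K)$.

*Proof.* Let $\bar\Psi(x)=\mathbb E\Psi(x+q^{s+1}Z)$, with $Z$ standard Gaussian. Then $E_{s+1}Ju=D\bar\Psi(X^{(s+1)})u$. With $r=q^s\sqrt{1-q^2}$, we have
$$|\bar\Psi-\Psi|\le K\sqrt d\,q^{s+1}\le0.36\,r/K .$$
For a unit vector $e$ and any $x$, it follows that
$$\int_{-r}^r|D\bar\Psi(x+ye)e|\,dy\ \ge\ |\bar\Psi(x+re)-\bar\Psi(x-re)|\ \ge\ 1.28\,r/K .$$
Condition on $\xi_1,\dots,\xi_s$, and put $e=u/|u|$ where $u\ne0$. Condition also on the part of $\xi_{s+1}$ orthogonal to $e$. The remaining coordinate is $\mathcal N(0,r^2)$, with density at least $0.24/r$ on $[-r,r]$. So the conditional mean of $|E_{s+1}Ju|$ is at least $|u|/(4K)$. Jensen's inequality finishes the proof. ∎

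**Solvability.** Call $J$ *$(n,C)$-solvable* if, for every $s\ge0$ and $y\in\mathcal H_s$, there is $u\in\mathcal H_{s+n}$ with
$$E_sJu=y,\qquad\|u\|\le C\|y\|.$$

**Lemma 9 (Restoring the norm).** Let $k=\lfloor576K^4\rfloor+1$. If $J$ is $(n,12K)$-solvable, then it is $(2^k(n+1)-1,\,6K)$-solvable.

*Proof.* Let $y\in\mathcal H_s$ have norm one, and put $s_j=s+j(n+1)$. For $0\le j<2^k$ choose $u_j\in\mathcal H_{s_{j+1}-1}$ with $E_{s_j}Ju_j=y$ and $\|u_j\|\le12K$. The error
$$r_j=Ju_j-y=(1-E_{s_j})Ju_j$$
is orthogonal to $\mathcal H_{s_j}$ and has norm at most $12K^2$. For a dyadic interval of indices $I=[a,b)$, let $u_I$ and $r_I$ be the averages over $I$.

We claim that some dyadic $I=[a,b)$ has $\|E_{s_b}r_I\|\le1$. Suppose that none does. Let $I$ have halves $I_0=[a,a')$ and $I_1=[a',b)$. Since $E_{s_{a'}}r_{I_1}=0$, we get $\|r_{I_0}-r_{I_1}\|\ge\|E_{s_{a'}}r_{I_0}\|>1$. The parallelogram law gives
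$$\|r_I\|^2\le\tfrac12\big(\|r_{I_0}\|^2+\|r_{I_1}\|^2\big)-\tfrac14 .$$
After $k$ levels, $\|r_{[0,2^k)}\|^2\le144K^4-k/4<0$. This contradiction proves the claim.

For the interval supplied by the claim, $u_I\in\mathcal H_{s_b-1}$ and $E_sJu_I=y$. Also $E_{s_b}Ju_I=y+E_{s_b}r_I$ is an orthogonal sum of norm at most $\sqrt2$. Lemma 8 gives $\|u_I\|\le4\sqrt2K\le6K$. ∎

**Continuation.** Suppose that $J$ is $(n,6K)$-solvable and $\|J'-J\|\le1/(12K)$. Then $J'$ is $(n,12K)$-solvable. Indeed, start from $y_0=y$, solve $E_sJu_i=y_i$, and put $y_{i+1}=E_s(J-J')u_i\in\mathcal H_s$. We have $\|y_{i+1}\|\le\|y_i\|/2$, and $u=\sum_iu_i$ is the required solution.

Cut the network into $R=\lceil24K^2T\rceil\le24K^3$ parts of equal budget. By Lemma 2, each partial composition is $K$-bi-Lipschitz, and consecutive Jacobian operators differ by at most $K(e^{T/R}-1)\le1/(12K)$. The identity is $(0,6K)$-solvable. Applying the preceding paragraph and Lemma 9 alternately shows that the Jacobian operator of $\Phi$ is $(n,6K)$-solvable with
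$$n<2^{kR}\le2^{577\cdot24K^7}\le n_* .$$

**Integration by parts.** Let $v\in\mathcal H_0$ be a unit vector and put $g=\langle v,\Phi\rangle$. There is $u\in\mathcal H_n$ with $\mathbb E[D\Phi(X)u]=v$ and $\|u\|\le6K$. Integrating by parts in $X-X^{(n)}$, which is independent of $u$, gives
$$1=\mathbb E\langle\nabla g(X),u\rangle=q^{-2n}\,\mathbb E\big[(g(X)-\mathbb Eg(X))\langle u,X-X^{(n)}\rangle\big]\le6Kq^{-n}\sqrt{\operatorname{Var}g(X)} .$$
This proves the theorem. ∎

## 7. Doubly exponential collapse

Running exchanges one after another would give an exponent linear in the budget. The next theorem shows that both exponentials in Theorem 7 are nevertheless necessary.

**Theorem 10 (Matching collapse).** For every odd $N\ge3$ and all $d\ge d_0(N)$, there is a network of width $d$ with at most $C\log\log N$ blocks, each with $\operatorname{Lip}F_\ell\le1/3$, such that
$$\sigma(\Phi)\le d^{-N/10}.$$
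Consequently $\sigma_d(T)\le d^{-\exp\exp(cT)}$ for all large $T$ and all $d\ge d_0(T)$.

*Sketch.* Take $N$ levels of registers whose noise decreases geometrically. A cyclic shift passes the content of each level to the next finer one, and brings the finest noise to the output. The straight path from the identity to this shift comes within about $1/N$ of losing injectivity. A detour through a discrete Hilbert transform improves that margin to about $1/\log^2N$, and crossing a margin $\zeta$ takes $O(\log(1/\zeta))$ blocks. The detour sends large values into small registers, so we wind them around circles.

### 7.1 The linear detour

Number the coordinates of $\mathbb R^N$ from $0$ to $N-1$. Let $Ue_j=e_{j+1}$ for $j<N-1$, and $Ue_{N-1}=-e_0$. Equivalently $(U^ru)_j=u_{j-r}$, where $u$ is extended by $u_{j+N}=-u_j$. Put
$$\operatorname{cs}(r)=\frac{\pi/N}{\sin(\pi r/N)},\qquad\operatorname{ct}(r)=\frac\pi N\cot\frac{\pi r}N .$$
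Let $H$ be the skew matrix with entries $\operatorname{cs}(j-k)$ off the diagonal. Define
$$S=-U,\qquad M=\mathrm{Id}-U-H,\qquad\zeta=(50\log N)^{-2}.$$

**Lemma 11.** (i) $\|M\|\le6$, and $\langle u,Mu\rangle\ge0$ and $\langle Su,Mu\rangle\ge0$ for all $u$.

(ii) Let $P$ be the coordinate projection onto $I=\{0,\dots,s\}$, where $1\le s\le N-1$. If $Pu=u$, then $|PMu|\ge\zeta|u|$.

*Proof.* (i) Since $\operatorname{cs}(r-N)=-\operatorname{cs}(r)$, we have $H=\sum_{r=1}^{N-1}\operatorname{cs}(r)U^r$. The eigenvalues of $U$ are $e^{i\theta}$, with $\theta=(2a+1)\pi/N$ and $0\le a<N$. The corresponding eigenvalue of $H$ is purely imaginary, so it equals
$$\frac{i\pi}N\sum_{r=1}^{N-1}\frac{\sin((2a+1)\pi r/N)}{\sin(\pi r/N)}=\frac{i\pi}N\sum_{|b|\le a}\sum_{r=1}^{N-1}e^{2\pi ibr/N}=i(\pi-\theta).$$
Thus $\|M\|\le2+\pi$. The eigenvalues of $U^{-1}H$ have real part $(\pi-\theta)\sin\theta\ge0$, so $\langle Uu,Hu\rangle\ge0$. Finally,
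$$\langle u,Mu\rangle=\tfrac12|u-Uu|^2,\qquad\langle Su,Mu\rangle=\tfrac12|u-Uu|^2+\langle Uu,Hu\rangle .$$

(ii) Let $|u|=1$ and $\delta=|PMu|$. We may assume $\delta\le1$. The first identity above gives $\beta:=|u-Uu|\le\sqrt{2\delta}$. Hence $|PHu|\le\delta+\beta\le3\sqrt\delta$.

For distinct $j,k,l$ we have
$$\operatorname{cs}(j-k)\operatorname{cs}(j-l)=\operatorname{cs}(k-l)\big(\operatorname{ct}(j-k)-\operatorname{ct}(j-l)\big).$$
Put $\gamma_k=\sum_{j\in I\setminus\{k\}}\operatorname{ct}(j-k)$. For $k,l\in I$, summing the identity over $j\in I\setminus\{k,l\}$ gives $\operatorname{cs}(k-l)\big(\gamma_k-\gamma_l+2\operatorname{ct}(k-l)\big)$. Expanding the square therefore yields
$$|PHu|^2=\sum_{k\in I}u_k^2\sum_{j\in I\setminus\{k\}}\operatorname{cs}(j-k)^2+2\sum_{k\in I}\gamma_ku_k(Hu)_k+2\sum_{0<|r|<N/2}\operatorname{cs}(r)\operatorname{ct}(r)\langle u,U^ru\rangle .$$
In the last term we used that $\operatorname{cs}(r)\operatorname{ct}(r)$ changes sign under $r\mapsto r+N$.

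The first term is at least $1$, because each $k$ has a neighbour in $I$ and $\operatorname{cs}(1)\ge1$.

For the second, $\operatorname{ct}$ is $N$-periodic and $|\operatorname{ct}(r)|\le1/|r|$ for $0<|r|<N/2$. So $|\gamma_k|\le2\log N$, and the term is at least $-12\sqrt\delta\log N$.

In the third, $0\le\operatorname{cs}(r)\operatorname{ct}(r)\le\pi^2/(4r^2)$ and $\langle u,U^ru\rangle\ge\max\{-1,\,1-r^2\beta^2/2\}$. Only $|r|>1/\beta$ can contribute negatively, so the term is at least $-2\pi^2\beta$.

Altogether,
$$1\le9\delta+12\sqrt\delta\log N+2\pi^2\sqrt{2\delta}\le50\sqrt\delta\log N .\qquad∎$$

### 7.2 Winding the detour

For a large parameter $\Lambda$ put $\delta_j=\Lambda^{-j}$ and $r_j=\Lambda^2\delta_j$. Let
$$Q=\{z\in\mathbb C^N:|z_j|\le\delta_j\text{ for all }j\}.$$
Write $z=a+ib$ with $a,b\in\mathbb R^N$. Split $M=M^-+M^+$, where $M^-$ is the strictly lower triangular part, and put $\varphi_j(z)=(M^-a)_j/r_j$. Define three maps $Q\to\mathbb C^N$ by
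$$\begin{aligned}G_0(z)_j&=e^{i\varphi_j(z)}\,(a_j+ib_j),\\ G_1(z)_j&=e^{i\varphi_j(z)}\,\big((M^+a)_j+ib_j-ir_j\big),\\ G_2(z)_j&=e^{i\varphi_j(z)}\,\big((Sa)_j+ib_j\big).\end{aligned}$$
The phase $\varphi_j$ depends only on earlier coordinates, so $G_0$ is a bijection of $Q$. For large $\Lambda$, the $j$th coordinate of each map has modulus at most $2r_j$. Since $\varphi_0=0$,
$$|\operatorname{Re}G_2(z)_0|=|a_{N-1}|\le\Lambda^{-(N-1)}.\tag{3}$$

**Lemma 12.** Let $\Lambda\ge\Lambda_0(N)$. For distinct $z,z'\in Q$ write $\tau=|z-z'|$ and $\Delta G=G(z)-G(z')$. For $\alpha\in\{0,2\}$ and $t\in[0,1]$,
$$|\Delta G_1-\Delta G_\alpha|\le14\tau,\qquad|t\,\Delta G_\alpha+(1-t)\Delta G_1|\ge\tfrac14(t+\zeta)\tau .$$

*Proof.* Here $o(\tau)$ denotes a quantity bounded by $C_N\Lambda^{-1/2}\tau$. Let $s$ be the largest integer with $\Lambda^{2-s}\ge\tau\sqrt\Lambda$. Since $\tau\le2\sqrt N$, we have $s\ge1$ for large $\Lambda$. Maximality gives $\Lambda^{-s}<\tau/\sqrt\Lambda$.

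Let $u$ and $v$ be $\Delta a$ and $\Delta b$ with all coordinates $j\ge s$ set to zero. Then $\Delta z=u+iv+o(\tau)$. Let $P$ project onto $I=\{0,\dots,\min(s,N-1)\}$. The vectors $u$, $v$ and $Su$ are all supported in $I$.

Call $a_j+ib_j$, $(M^+a)_j+ib_j$ and $(Sa)_j+ib_j$ the *contents* of level $j$. Each has modulus at most $C_Nr_j/\Lambda$.

*Levels $j\in I$.* We have $|\Delta\varphi_j|\le6\tau/r_j$. Hence each content $y$ satisfies
$$e^{-i\varphi_j(z')}\Delta(e^{i\varphi_j}y)=\Delta y+(e^{i\Delta\varphi_j}-1)\,y(z)=\Delta y+o(\tau).$$
The extra term in $G_1$ contributes
$$-ir_j(e^{i\Delta\varphi_j}-1)=(M^-\Delta a)_j+O(\tau^2/r_j)=(M^-\Delta a)_j+o(\tau).$$
So, after multiplying coordinate $j$ by $e^{-i\varphi_j(z')}$, the restrictions of $\Delta G_0,\Delta G_1,\Delta G_2$ to $I$ are, up to $o(\tau)$,
$$u+iv,\qquad PMu+iv,\qquad Su+iv.\tag{4}$$

*Levels $j>s$.* The contents are $O_N(\Lambda^{-s})=o(\tau)$. So is $r_j$ when $j\ge s+2$. At $j=s+1$, if that level exists, the extra term in $G_1$ changes by at most $r_j|\Delta\varphi_j|\le6\tau$.

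Thus $|\Delta G_1|\le12\tau+o(\tau)$ and $|\Delta G_\alpha|\le\tau+o(\tau)$, which proves the first inequality.

For the second, keep only the levels in $I$. Let $\tilde u=u$ if $\alpha=0$, and $\tilde u=Su$ if $\alpha=2$. By Lemma 11, $\langle\tilde u,PMu\rangle=\langle\tilde u,Mu\rangle\ge0$ and
$$|t\tilde u+(1-t)PMu|^2\ge\big(t^2+(1-t)^2\zeta^2\big)|u|^2\ge\tfrac18(t+\zeta)^2|u|^2 .$$
The imaginary parts in (4) contribute $|v|^2$. The norm in question is therefore at least $(t+\zeta)\tau/\sqrt8-o(\tau)$. For large $\Lambda$ this exceeds $(t+\zeta)\tau/4$. ∎

### 7.3 Proof of Theorem 10

**The narrow network.** Choose $0=t_0<\dots<t_R=1$ with
$$t_{i+1}-t_i\le(t_i+\zeta)/600,\qquad R\le C\log(1/\zeta).$$
Move from $G_0$ to $G_1$ through the maps $t_iG_0+(1-t_i)G_1$, and then to $G_2$ through the maps $t_iG_2+(1-t_i)G_1$. This gives a sequence $\Gamma_0=G_0,\dots,\Gamma_L=G_2$ with $L=2R\le C\log\log N$.

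By Lemma 12 each $\Gamma_\ell$ is injective, and the rule
$$f_\ell(\Gamma_{\ell-1}(z))=\Gamma_\ell(z)-\Gamma_{\ell-1}(z)$$
defines a map with Lipschitz constant at most $56/600<1/10$. Extend it to $\mathbb C^N$ by Kirszbraun's theorem. Then project its values onto the convex set $\{y:|y_j|\le4r_j\text{ for all }j\}$, which preserves the prescribed values and the Lipschitz bound. The resulting residual network sends $G_0(z)$ to $G_2(z)$. By (3), the real part of its output coordinate $0$ has modulus at most $\Lambda^{-(N-1)}$ on all of $Q$.

**The wide network.** Put $\Lambda=d^{1/5}$ and $D=2\log d$, and replace each $f_\ell$ by $y\mapsto Df_\ell(y/D)$. Apply Lemma 5 on $\mathbb C^N=\mathbb R^{2N}$, with $\operatorname{Re}z_0$ as coordinate $0$ and
$$p=2N-1,\qquad m=\lfloor(d-1)/p\rfloor,\qquad\eta=1/10.$$
Give the registers belonging to $z_j$ the noise parameter $\delta_j$. Condition (1) follows from $4LD\Lambda^2\le\sqrt m/600$, which holds for large $d$. The branches have Lipschitz constant at most $1/6+1/10<1/3$.

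Use the tail bounds with $B=\log d$. Outside an event whose probability is smaller than every power of $1/d$, the simulation is exact and $Y\in DQ$. Then $|\Phi(X)_0|\le D\Lambda^{-(N-1)}$. On the exceptional event $|\Phi(X)_0|\le|X_0|+4LD\Lambda^2$, so its contribution to the second moment is also smaller than every power of $1/d$. Hence, for large $d$,
$$\sigma(\Phi)\le3(\log d)\,d^{-(N-1)/5}\le d^{-N/10}.$$
The budget is $L\log(3/2)\le C\log\log N$. Taking the largest odd $N$ with $C\log\log N\le T$ gives the last assertion. ∎

# Part IV. Scope, open problems and discussion

## 8. Applicability conditions

**Bounded budget.** The proof of Theorem 7 uses a path of bounded length from the identity to $\Phi$. A bound on the distortion of $\Phi$ cannot replace it.

**Proposition 13 (Near-isometries have no polynomial floor).** For every integer $N\ge1$, every $\eta>0$ and all large $d$, there is a $(1+\eta)$-bi-Lipschitz diffeomorphism $\Phi$ of $\mathbb R^d$ with $\sigma(\Phi)\le d^{-N}$.

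*Proof.* Put $k=9N+2$, $m=\lfloor(d-1)/k\rfloor$ and $\beta=\log(1+\eta)/(5k)$. Implied constants may depend on $N$ and $\eta$. Choose a smooth compactly supported $\chi$ on $[0,\infty)$ with $\chi=1$ on $[0,4]$ and $|t\chi'(t)|\le\beta$. This is possible because $\int^\infty dt/t$ diverges. For the planar field $f(y_1,y_2)=\chi(|y|)(y_2,-y_1)$, the symmetric part of $Df$ has norm at most $\beta$.

Given $0<r\le m^{1/9}$, put $\rho=rm^{-1/4}$. On $\mathbb R\times\mathbb R^m$ define
$$g(x)=\sqrt{2/m}\sum_i\rho\sin(x_i/\rho),\qquad\Pi(y,x)=(y,g(x)),\qquad V=r\,D\Pi^\top f(\Pi/r).$$
We have $|\nabla g|\le\sqrt2$ and $\|\nabla^2g\|\le\sqrt2\,m^{-1/4}/r$. So the symmetric part of $DV$ has norm at most $2\beta+O(m^{-1/4})\le3\beta$. The time-$\pi/2$ flow of $V$ is therefore $e^{5\beta}$-bi-Lipschitz.

For standard Gaussian $x$, the variable $|\nabla g|^2=1+\frac1m\sum_i\cos(2x_i/\rho)$ has mean $1+e^{-2/\rho^2}$. By Hoeffding's inequality, outside an event of probability $O(e^{-m^{1/4}/4})$,
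$$|g|\le rm^{-1/8},\qquad|\nabla g|^2=1+O(m^{-1/8}).$$
The second estimate persists along the flow, because $|V|=O(r)$. While $|\Pi|\le4r$, the flow satisfies $\dot y=g$ and $\dot g=-|\nabla g|^2y$. If $|y(0)|\le r$, Gronwall's inequality gives
$$\Pi(t)=y(0)(\cos t,-\sin t)+O(rm^{-1/8})\qquad(0\le t\le\pi/2).$$
Thus $|y(\pi/2)|\le rm^{-1/9}$ for large $m$.

Compose $k$ such flows. They share the coordinate $y=x_0$, use disjoint groups of $m$ other coordinates, and take $r=m^{1/9},1,m^{-1/9},\dots$ in turn. The composition is $(1+\eta)$-bi-Lipschitz. Outside an event of probability $O(e^{-m^{c}})$ it has $|\Phi(X)_0|\le m^{-N-1/9}$, and always $|\Phi(X)_0|\le|X_0|+O(m^{1/9})$. The claim follows. ∎

Bartlett, Evans and Long (2018) factor smooth bi-Lipschitz maps into near-identity maps. Theorem 7 and Proposition 13 together show that the budget of such a factorisation cannot be bounded by the distortion alone, uniformly in the width, even when the distortion is close to one.

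**Branch architecture.** The upper bounds in Theorems 3 and 10 also hold with finite ReLU networks as branches, because both constructions leave slack in the Lipschitz constants. Mollify a branch, interpolate it on a fine regular triangulation of a large cube, and precompose with the projection onto that cube. The resulting piecewise affine maps converge locally uniformly to the branch, and their Lipschitz constants exceed the original by $o(1)$. The output covariance converges by dominated convergence. Every continuous piecewise affine map with finitely many pieces is a ReLU network (Arora et al., 2018). We make no claim about the size of these branches.

**Input law.** Isotropy alone gives no floor. Let $X$ be uniform on the points $\pm\sqrt d\,e_i$, and let $v=\mathbf 1/\sqrt d$. On these points the map $x\mapsto-\langle v,x\rangle v$ is $\sqrt{2/d}$-Lipschitz. Its Kirszbraun extension is a single branch that removes the direction $v$ exactly.

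## 9. What remains open

**The exponent between the regimes.** The exponent of collapse is $0$ below $\pi/2$, equals $1/2$ just above it, and is doubly exponential for large $T$. We have not determined where it first exceeds $1/2$, its value at $T=\pi/2$, or the constant in the double exponential. The factor $\sqrt{\log d}$ between Theorems 3 and 6 also remains.

**Trained branches.** Our examples are worst cases, and the width required in Theorem 10 is very large. We do not know whether training produces branches that exchange curved and linear directions.

## 10. Discussion

**What the results give the dead-direction framework.** The depth-invariance corollary of Shirodkar (2026) is unaffected under its own hypotheses. When $\sum_\ell\arcsin\varepsilon_\ell<\pi/2$, Theorem 3 supplies the structural guarantee requested there, with no alignment or non-cancellation assumption and with the best constant. Beyond that angle, every guarantee from Lipschitz constants must depend on the width, and Theorems 6, 7 and 10 describe the dependence.

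**Closing.** A small singular value of the residual stream need not mean that the network has discarded information. Every network constructed here is invertible, with distortion bounded independently of the width, yet its output has a direction whose Fisher information for a linear readout vanishes as the width grows.
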